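# The Minimal Batch Size of Normalized SGD for Smooth and Non-Smooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalizing a stochastic gradient biases it, so normalized SGD (NSGD) needs a sufficiently large mini-batch. Hazan, Levy and Shalev-Shwartz (2015) showed that a batch of size $\tilde{\mathcal O}(\epsilon^{-2})$ suffices for accuracy $\epsilon$ and that one of order $\epsilon^{-1}$ can fail. They left the gap open. We close it and find that the answer depends on smoothness. For Lipschitz convex losses the critical batch size is $\Theta(\epsilon^{-2})$: below it, NSGD can diverge in the plane under bounded, symmetric, additive noise. For $(L_0,L_1)$-smooth, possibly non-convex objectives with bounded noise, it is $\Theta(\epsilon^{-1})$ in every dimension. It is $\Theta(\epsilon^{-p/(p-1)})$ when the noise has $p\ge2$ moments. For bounded noise we also determine how both thresholds depend on a regularizer in the normalizing factor. The main tool is a Berry–Esseen bound for the expected normalized gradient that depends on neither the dimension nor the conditioning of the noise.

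## 1 Introduction

Many training methods discard the magnitude of the gradient and follow only its direction, which protects them against plateaus and exploding gradients. We consider the problem

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_\xi[\ell(x,\xi)]$$

and the simplest such method. Given the average $\bar g$ of $B$ independent gradient estimates, a learning rate $\eta$ and a regularizer $r\ge0$, NSGD moves to

$$x^+=x-\eta\,\phi_r(\bar g),\qquad \phi_r(v)=\frac{v}{r+\|v\|}.\tag{1}$$

Because $\phi_r$ is nonlinear, the expected step can point uphill when $B$ is small. For $r=0$, Hazan et al. [1, Theorems 5.1 and 5.2] proved that $B=\tilde{\mathcal O}(\epsilon^{-2})$ suffices for a class of bounded, locally quasi-convex losses. They also gave Lipschitz convex losses on which $B=0.2/\epsilon$ fails, and posed the gap as an open question. Later analyses for smooth objectives also use batches of order $\epsilon^{-2}$ or more [4, 5]. These arguments make the noise in $\bar g$ smaller than the signal, and so cannot go below $\epsilon^{-2}$.

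Our starting point is an idea of Yang, Zhang, Chen and Liu [2] from private optimization, where each sample is normalized separately and batching cannot reduce the bias. They treat large and small gradients separately. For small gradients they replace the random normalizing factor by a deterministic one. When the noise is almost surely at most $\tau_0<r$, this leaves only a second-order error $\tau_0^2/r$.

We show that *a mini-batch supplies its own regularizer*. The regularizer is exactly equivalent to a symmetric perturbation added before taking a sign. The Gaussian part of the batch noise is also such a perturbation, and it can be $\sqrt B$ times larger than the contribution of one sample. The resulting error floor is

$$\beta_p(\tau)=\frac{\tau}{B^{1-1/p}}\cdot\frac{\tau}{\tau+r\sqrt B},\tag{2}$$

where $\tau$ bounds the $L^p$ norm of the per-sample noise. For $B=1$ and $r>\tau$, it has the order $\tau^2/r$ found in [2].

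The paper makes four contributions.

- For Lipschitz convex losses, we raise the lower bound of [1] from $\Omega(\epsilon^{-1})$ to the optimal $\Omega(\epsilon^{-2})$. This answers their question.
- For smooth objectives with bounded noise, we lower the sufficient batch size from $\mathcal O(\epsilon^{-2})$ to the optimal $\mathcal O(\epsilon^{-1})$, keeping the sample complexity $\mathcal O(\epsilon^{-4})$. We find the optimal exponent for every $p\ge2$.
- For bounded noise, we obtain the sharp trade-off between batch size and regularizer in both settings.
- We prove a dimension-free Gaussian comparison for $\mathbb E\phi_r(\bar g)$. It also gives a sharp bound on the distance between the mean and the geometric median of a sample average.

Section 2 fixes the setting, Section 3 states and discusses the results, and Section 4 concludes. Full proofs are in the appendices.

**Table 1.** Batch size for NSGD without momentum, as a function of $\epsilon$ and $r$. Accuracy means gradient norm for smooth objectives and function gap otherwise.

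| Result | Objective | Noise | $r$ | Batch size |
|---|---|---|---|---|
| [1] | Locally quasi-convex | Bounded losses | $0$ | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| [1] | Lipschitz convex | Bounded | $0$ | $\Omega(\epsilon^{-1})$ |
| [5] | Smooth | $p\in(1,2]$ | $0$ | $\Theta(\epsilon^{-p/(p-1)})$ |
| **Ours** | Lipschitz convex | Bounded | any | $\Theta(\min\{\epsilon^{-2},(r\epsilon)^{-1}\})$ |
| **Ours** | $(L_0,L_1)$-smooth | Bounded | any | $\Theta(\min\{\epsilon^{-1},(r\epsilon)^{-2/3}\})$ |
| **Ours** | $(L_0,L_1)$-smooth | $p\in[2,\infty]$ | $0$ | $\Theta(\epsilon^{-p/(p-1)})$ |

## 2 Problem Setup

### 2.1 Notations

The norm is Euclidean, $\phi_0(0)=0$ and $\operatorname{sign}(0)=0$. The letters $c,C$ denote positive absolute constants that may change between lines. We write $\mathbb E_k$ for expectation given the history up to $x_k$, and $\mathrm{TV}(h)$ for the total variation of $h:\mathbb R\to\mathbb R$.

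As in [2] and the lower bound of [1], a run succeeds when some iterate reaches the target accuracy. Learning rates are *$\bar\eta$-admissible* if each $\eta_k\in(0,\bar\eta]$ is determined by the past and $\sum_k\eta_k=\infty$. We call $B^*$ the *critical batch size* if our convergence theorem applies for all $B\ge CB^*$ and our divergence theorem applies for all $1\le B\le cB^*$.

### 2.2 Assumptions on Smoothness and Noise

The smooth setting uses two assumptions.

**Assumption 2.1** ([2, 15]). There are $L_0>0$ and $L_1\ge0$ such that
$$\|\nabla f(x)-\nabla f(y)\|\le(L_0+L_1\|\nabla f(x)\|)\|x-y\|$$
whenever $L_1\|x-y\|\le1$. Moreover, $D_f=f(x_0)-\inf f<\infty$.

**Assumption 2.2.** There are $p\in[2,\infty]$, $\tau_0>0$ and $\tau_1\ge0$ such that an estimate $g$ drawn at $x$ satisfies $\mathbb Eg=\nabla f(x)$ and
$$(\mathbb E\|g-\nabla f(x)\|^p)^{1/p}\le\tau_0+\tau_1\|\nabla f(x)\|.$$

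For $p=\infty$ this is the almost sure bound of [2], without the restriction $\tau_1<1$. The noise may be skewed, discrete, degenerate and dependent on $x$.

The non-smooth setting uses the following instead.

**Assumption 2.3.** Each $\ell(\cdot,\xi)$ is convex and $G$-Lipschitz, and $g$ is a subgradient of $\ell(\cdot,\xi)$. The objective has a minimizer $x^*$ with $\|x_0-x^*\|\le D$.

### 2.3 More Related Works

**Normalization and Clipping:** Hübler et al. [5] obtained the batch size $\epsilon^{-p/(p-1)}$, with a matching example, for $p\in(1,2]$. Their bound gives $\epsilon^{-2}$ for all lighter tails. Koloskova et al. [6] found the tight bias of clipping under bounded variance, which is the analogue of $\beta_2$. The rare-event example in Lemma A.6(a) is of the kind used in [1, 5, 6]. Momentum removes the need for batches on smooth problems [3], whereas the question of [1] concerns the memoryless update (1).

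**Signs and Symmetric Noise:** Symmetric noise is known to be benign for nonlinear updates on smooth problems [7, 8]. Chen et al. [7] bound the clipping bias by comparison with a symmetric distribution, and symmetric perturbations are used in [9] to bring medians close to means. The closest precursor of our upper bound is due to Safaryan and Richtárik [10], who apply the scalar Berry–Esseen theorem to each coordinate of signSGD. In dimension one, their argument already gives a descent direction for $B=\mathcal O(1/\epsilon)$ under bounded noise. Euclidean normalization couples the coordinates and needs a different argument. Karimireddy et al. [11] give non-smooth counterexamples for signSGD. These rely on the coordinate-wise sign distorting even an exact gradient, which $\phi_r$ never does.

**Geometric Medians:** Normal approximation has been used to control the bias of median-of-means estimators, with dimension-dependent constants [12]. Minsker and Strawn [13] give a dimension-free bias bound of order $B^{-1/2}$ under small-ball conditions. It involves the operator norm of the covariance and is not directly comparable with Corollary 3.8.

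## 3 Normalized Stochastic Gradient Descent with Small Batches

### 3.1 The Algorithm and Its Expected Direction

> **Algorithm 1** (NSGD). **Input:** $x_0$, batch size $B$, regularizer $r\ge0$, learning rates $\eta_k$.
>
> For $k=0,1,\dots$:
> 1. Draw $B$ conditionally i.i.d. estimates at $x_k$, and let $\bar g_k$ be their average.
> 2. Set $x_{k+1}=x_k-\eta_k\phi_r(\bar g_k)$.

Our main tool compares the expected step with the one under Gaussian noise.

**Proposition 3.1** (Gaussian comparison). *Let $W=Y_1+\dots+Y_B$, where the $Y_i\in\mathbb R^d$ are i.i.d. and centered. Let $W$ have covariance $\Sigma$, with $s^2=\operatorname{tr}\Sigma>0$, and let $Z\sim\mathcal N(0,\Sigma)$. Suppose $\delta>0$ satisfies*
$$B\,\mathbb E\big[\|Y_1\|^2\mathbf 1\{\|Y_1\|>\delta\}\big]\le\delta^2.\tag{3}$$
*Then for all $\mu\in\mathbb R^d$ and $r\ge0$,*
$$\|\mathbb E\phi_r(\mu+W)-\mathbb E\phi_r(\mu+Z)\|\le\frac{C\delta s}{(r+s)^2}.$$

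Suppose $W$ is the average of $B$ i.i.d. centered vectors of $L^p$ norm at most $\tau$. For finite $p$, the left side of (3) is at most $\delta^{2-p}\tau^pB^{1-p}$. For $p=\infty$, it vanishes when $\delta\ge\tau/B$. In both cases we may therefore take

$$\delta=\tau B^{1/p-1},\qquad\text{and then}\qquad s\le\frac{\tau}{\sqrt B},\qquad \delta s\le(r+s)\beta_p(\tau).\tag{4}$$

### 3.2 Critical Batch Size for Smooth Objectives

Let $T_\epsilon=\inf\{k:\|\nabla f(x_k)\|<\epsilon\}$.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold, and suppose $\epsilon\ge C\beta_p(\tau_0)$ and $B^{1-1/p}\ge C\tau_1$. Put $K=1+(\tau_0/\epsilon+\tau_1)/\sqrt B$ and $\rho=\epsilon+r/K$. With the constant learning rate*
$$\eta=\frac{1}{768K(L_0/\rho+L_1)},$$
*the number of gradient estimates used satisfies*
$$B\,\mathbb E[T_\epsilon]\le C\,\frac{D_f(L_0+L_1\rho)}{\epsilon^2}\Big(B+\frac{\tau_0^2}{\epsilon^2}+\tau_1^2\Big).$$

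For $L_1=\tau_1=0$ and $B\le\tau_0^2/\epsilon^2$, this is the $\mathcal O(D_fL_0\tau_0^2\epsilon^{-4})$ complexity of SGD [16]. The next theorem shows that the condition on $\epsilon$ is needed.

**Theorem 3.3.** *Suppose that $r=0$ or $p\in\{2,\infty\}$, and that $0<\epsilon\le c\beta_p(\tau_0)$. Then there is a convex $L_0$-smooth $f:\mathbb R\to\mathbb R$, with additive noise satisfying Assumption 2.2 for $\tau_1=0$, on which the following hold for all $\bar\eta$-admissible learning rates.*

1. *From every starting point, $f(x_k)\to\infty$ almost surely.*
2. *From $x_0=\epsilon/L_0+D$ with $D>0$, we have $\mathbb P(T_\epsilon<\infty)\le e^{-\kappa D/\bar\eta}$.*

*Here $\kappa>0$ does not depend on $D$ or the learning rates, and $\kappa=1$ when $r=0$.*

Solving $\beta_p(\tau_0)=\epsilon$ for $B$ gives the thresholds.

**Corollary 3.4.** *Let $\tau_1=0$. For $r=0$, the critical batch size is $(\tau_0/\epsilon)^{p/(p-1)}$. For bounded noise and any $r\ge0$, it is*
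$$\min\Big\{\frac{\tau_0}{\epsilon},\ \Big(\frac{\tau_0^2}{r\epsilon}\Big)^{2/3}\Big\}.$$

Two difficulties arise in Theorem 3.2. First, at $B\asymp1/\epsilon$ the batch noise can have size $\sqrt\epsilon$, far above the gradient, so descent comes from a small imbalance between good and bad steps. Second, $\phi_0$ is discontinuous and $\Sigma$ may be arbitrarily ill-conditioned. Normal approximation bounds that involve $d$ or $\Sigma^{-1}$ are therefore too weak.

*Proof sketch of Theorem 3.2.* Write $\mu=\nabla f(x_k)$. Smoothness gives

$$\mathbb E_kf(x_{k+1})-f(x_k)\le-\eta\underbrace{\langle\mu,\mathbb E_k\phi_r(\bar g_k)\rangle}_{\mathfrak A}+\eta^2\underbrace{\tfrac12(L_0+L_1\|\mu\|)\,\mathbb E_k\|\phi_r(\bar g_k)\|^2}_{\mathfrak B}.\tag{5}$$

We bound $\mathfrak A$ in two regimes, following [2]. If $\|\mu\|\ge2s$, freezing the normalizing factor is enough (Lemma A.1). If $\|\mu\|<2s$, Gaussian noise would give $\mathfrak A\ge c\|\mu\|^2/(r+s)$, so $s$ enters just as $r$ does. Proposition 3.1 transfers this bound to the true noise (Lemma A.4). The learning rate is then chosen to absorb $\mathfrak B$.

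To prove the proposition, we write $\phi_r$ as an average of perturbed signs of Gaussian projections (Lemma A.2). Individual projections may be far from normal, but their average distance from normality is $\mathcal O(\delta/s)$ (Lemma A.3). ∎

### 3.3 Critical Batch Size for Non-Smooth Convex Objectives

Without smoothness, the floor is $\beta_2$ however light the tails are.

**Theorem 3.5.** *Let $B\ge1$, $r\ge0$ and $0<\epsilon\le cD\beta_2(G)$. There is an instance of Assumption 2.3 in $\mathbb R^2$, consisting of two equally likely piecewise linear losses, on which the following hold for all $\bar\eta$-admissible learning rates.*

1. *Almost surely, $f(x_k)\to\infty$.*
2. *$\mathbb P(\exists k:f(x_k)-f(x^*)\le\epsilon)\le e^{-\kappa D/\bar\eta}$.*

*Here $\kappa>0$ depends only on $r\sqrt B/G$, so it is an absolute constant when $r=0$.*

*There is also a square containing $x_0$ and $x^*$ on which $|\ell|\le3GD$. NSGD projected onto this square reaches an $\epsilon$-optimal point within $T$ steps with probability at most $(T+1)e^{-\kappa D/\bar\eta}$.*

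The matching upper bound is elementary.

**Theorem 3.6.** *Let Assumption 2.3 hold with $\epsilon\ge32D\beta_2(G)$, and set $\eta=\epsilon(r+G)/(2G^2)$. With probability at least $7/8$, some $k\le64G^2D^2/\epsilon^2$ satisfies $f(x_k)-f(x^*)\le\epsilon$.*

**Corollary 3.7.** *For Lipschitz convex losses in dimension $d\ge2$, the critical batch size is*
$$\min\Big\{\frac{G^2D^2}{\epsilon^2},\ \frac{G^2D}{r\epsilon}\Big\}.$$

Take $r=0$ and the learning rate $\eta=\epsilon/G$ of [1]. For every $B\le cG^2D^2/\epsilon^2$, Theorem 3.5 bounds the probability of ever succeeding by $e^{-cGD/\epsilon}$. This is the form of failure that [1] proves for $B=0.2/\epsilon$. Every mini-batch of convex $G$-Lipschitz losses satisfies the local quasi-convexity condition of [1], and the projected version has bounded losses. The exponent $2$ in their upper bound is therefore optimal.

A large constant learning rate does not avoid the lower bound for $r=0$. On the noiseless loss $G|x|$, started at $\min\{\eta/2,D\}$, the iterates oscillate and never come closer to the minimizer.

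### 3.4 On the Two Biases from Normalization

The two thresholds come from different effects.

**Bias from skewness.** Under symmetric noise, the expected step has nonnegative inner product with the gradient. On a smooth objective, only asymmetry can therefore turn it uphill. For bounded noise and $r=0$, asymmetry acts at the scale $\tau_0/B$ of a single summand. The same fact has a statistical form.

**Corollary 3.8.** *Let $\bar X$ be the average of $B$ i.i.d. copies of $X\in\mathbb R^d$, where $X-\mathbb EX$ has $L^p$ norm at most $\tau$ and $p\in[2,\infty]$. Every minimizer of $z\mapsto\mathbb E\|\bar X-z\|$ lies within $C\tau B^{1/p-1}$ of $\mathbb EX$. This order is optimal.*

**Bias from anisotropy.** Symmetric noise can still rotate the expected step away from the gradient. Near a kink, the iterates alternate between two gradients whose main components cancel. The two rotations need not cancel, and their remainder can push the iterates up the valley. This is the mechanism of Theorem 3.5.

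The different accuracy measures do not explain the separation. Suppose $f$ is convex and its $\epsilon$-optimal set lies within distance $R$ of $x^*$. Convexity along rays from $x^*$ gives $\|\nabla f\|\ge\epsilon/R$ outside that set. If $f$ is also smooth and the noise is bounded by $\tau_0$, Theorem 3.2 reaches an $\epsilon$-optimal point with $B=\lceil C\tau_0R/\epsilon\rceil$. The instance of Theorem 3.5 has $R\le D$ and still fails at $B\asymp\epsilon^{-2}$.

## 4 Concluding Remarks

Both exponents in the gap of [1] are exact for a natural class: $2$ for Lipschitz convex losses, and $1$ for smooth objectives with bounded noise. For $2<p<\infty$ and $r>0$, Theorem 3.2 applies, but we do not claim that its dependence on $r$ is sharp. It would also be useful to have a version of Proposition 3.1 for the spectral normalization of matrix gradients, where our projection formula is unavailable.

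## A Prerequisite Lemmas

The first lemma adapts the decomposition in [2, Lemma A.3].

**Lemma A.1** (Freezing the normalizing factor). *For $\mu\ne0$ and any $v$,*
$$\|\phi_r(v)-\phi_r(\mu)\|\le\frac{2\|v-\mu\|}{r+\|\mu\|}.\tag{6}$$
*If $\mathbb EX=\mu$ and $\mathbb E\|X-\mu\|^2\le s^2$, then $b=(r+\|\mu\|)\mathbb E\phi_r(X)-\mu$ satisfies $\|b\|\le s$ and $(r+s)\|b\|\le4s^2$.*

*Proof.* The identity
$$(r+\|\mu\|)\phi_r(v)=v+\phi_r(v)(\|\mu\|-\|v\|)$$
and $\|\phi_r\|\le1$ give (6) and $\|b\|\le s$. The identity also gives
$$b=\mathbb E\big[(\phi_r(X)-\phi_r(\mu))(\|\mu\|-\|X\|)\big]-\phi_r(\mu)(\mathbb E\|X\|-\|\mu\|).$$
Here $0\le\mathbb E\|X\|-\|\mu\|\le\sqrt{\|\mu\|^2+s^2}-\|\mu\|\le s^2/(2\|\mu\|)$. With (6), we obtain $(r+\|\mu\|)\|b\|\le5s^2/2$. Adding $s\|b\|\le s^2$ finishes the proof. ∎

From now on, $\gamma\sim\mathcal N(0,I_d)$, the variables $N,N'$ are standard normal, and $\Lambda$ has density $e^{-|y|}/2$. They are independent of each other and of everything else. Put $V=\Lambda/|N'|$ and
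$$\psi_r(y)=\mathbb E\operatorname{sign}(y+rV).$$
The case $r=0$ of the next lemma is the classical Gaussian formula for a unit vector.

**Lemma A.2** (The regularizer as a perturbation). *For all $v\in\mathbb R^d$ and $r\ge0$,*
$$\phi_r(v)=\sqrt{\pi/2}\;\mathbb E[\gamma\,\psi_r(\langle\gamma,v\rangle)].$$
*Moreover, $\mathrm{TV}(\psi_r)=2$. For $r>0$, the derivative $\psi_r'$ is $r^{-2}$-Lipschitz and $\mathrm{TV}(\psi_r'')=4r^{-2}$.*

*Proof.* The function $\psi_r$ increases from $-1$ to $1$. The identity is trivial for $v=0$. Otherwise, rotation invariance gives
$$\mathbb E[\gamma\psi_r(\langle\gamma,v\rangle)]=\frac v{\|v\|}\mathbb E[N\psi_r(\|v\|N)],$$
which settles $r=0$ because $\mathbb E|N|=\sqrt{2/\pi}$.

For $r>0$, we have $\psi_r(y)=\operatorname{sign}(y)(1-\mathbb Ee^{-|N'||y|/r})$. This function is $C^1$, and for $y\neq0$,
$$\psi_r''(y)=-\operatorname{sign}(y)\,r^{-2}\,\mathbb E[N'^2e^{-|N'||y|/r}].$$
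Setting $\psi_r''(0)=0$, the regularity claims follow.

Let $a=\|v\|/r$. Gaussian integration by parts gives
$$\mathbb E[\gamma\psi_r(\langle\gamma,v\rangle)]=v\,\mathbb E\psi_r'(\|v\|N)=\frac{2v}{\pi r}I,\qquad I=\int_0^\infty\!\!\int_0^\infty u\,e^{-(u^2+w^2)/2-auw}\,du\,dw.$$
By symmetry, $(1+a)I$ is the same integral with the prefactor $u$ replaced by $u+aw$. Integrating in $u$ gives $(1+a)I=\int_0^\infty e^{-w^2/2}dw=\sqrt{\pi/2}$, which proves the identity. ∎

We use the following form of the Berry–Esseen theorem [14]. If $X_i$ are independent centered real variables with $\sum_i\mathbb EX_i^2=1$, then
$$\sup_t\Big|\mathbb P\Big(\sum_iX_i\le t\Big)-\mathbb P(N\le t)\Big|\le4.1\sum_i\mathbb E\min\{X_i^2,|X_i|^3\}.\tag{7}$$

In the setting of Proposition 3.1, let $\nu$ be $B$ times the law of $Y_1$, so that $\int yy^\top d\nu=\Sigma$. Let $Q=\gamma^\top\Sigma\gamma$, which is positive almost surely. For fixed $\gamma$, let $\Delta(\gamma)$ be the Kolmogorov distance between $\langle\gamma,W\rangle$ and $\langle\gamma,Z\rangle$.

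**Lemma A.3** (Normal approximation averaged over directions). *For every unit vector $v$,*
$$\mathbb E[|\langle\gamma,v\rangle|\Delta(\gamma)]\le C\delta/s.$$

*Proof.* Put $\tilde Q=Q+\delta^2$. If $Q\le\delta^2$, then $\Delta\le1\le2\delta^2/\tilde Q$. Otherwise $Q\ge\tilde Q/2$, and we apply (7). In both cases,
$$\Delta(\gamma)\le C\left[\frac{\delta^2}{\tilde Q}+\int_{\|y\|>\delta}\frac{\langle\gamma,y\rangle^2}{\tilde Q}d\nu+\int_{\|y\|\le\delta}\frac{|\langle\gamma,y\rangle|^3}{\tilde Q^{3/2}}d\nu\right].\tag{8}$$

Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$. For $t>0$, define
$$\Pi(t)=\prod_j(1+t\lambda_j)^{-1/2}\le\frac1{s\sqrt t},\qquad\|y\|_t^2=\sum_j\frac{y_j^2}{1+t\lambda_j}\le\|y\|^2.$$
Weighting the law of $\gamma$ by $e^{-tQ/2}$ gives $\Pi(t)$ times the law $\mathcal N(0,(I_d+t\Sigma)^{-1})$. By Cauchy–Schwarz under that law,
$$\mathbb E\big[|\langle\gamma,v\rangle|\,|\langle\gamma,y\rangle|^me^{-tQ/2}\big]\le C\,\Pi(t)\|y\|_t^m,\qquad m\in\{0,2,3\}.$$
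We combine this with $\tilde Q^{-a}=\frac1{2^a\Gamma(a)}\int_0^\infty t^{a-1}e^{-t\tilde Q/2}dt$ for $a=1$ and $a=3/2$. By (3), the first two terms of (8) contribute at most
$$C\delta^2\int_0^\infty\frac{e^{-t\delta^2/2}}{s\sqrt t}\,dt\le\frac{C\delta}s.$$
The third term contributes at most $CJ$, where
$$J=\int_0^\infty\sqrt t\,\Pi(t)\int_{\|y\|\le\delta}\|y\|_t^3\,d\nu\,dt.$$
We bound $J$ in two cases.

**(i)** Suppose $\lambda_1<s^2/4$. Concavity gives $\log(1+t\lambda_j)\ge(4\lambda_j/s^2)\log(1+ts^2/4)$, so $\Pi(t)\le(1+ts^2/4)^{-2}$. The inner integral is at most $\delta s^2$. Hence
$$J\le\delta s^2\int_0^\infty\sqrt t\,(1+ts^2/4)^{-2}dt\le C\delta/s.$$

**(ii)** Suppose $\lambda_1\ge s^2/4$. Separating the first coordinate with $(a+b)^{3/2}\le\sqrt2(a^{3/2}+b^{3/2})$ gives
$$\int_{\|y\|\le\delta}\|y\|_t^3d\nu\le\sqrt2\,\delta\left[\frac{\lambda_1}{(1+t\lambda_1)^{3/2}}+\sum_{j\ge2}\frac{\lambda_j}{1+t\lambda_j}\right].$$
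The first term in brackets has integral $2$, and $\sqrt t\,\Pi(t)\le1/s$. For the second term, let $\Pi_2(t)=\prod_{j\ge2}(1+t\lambda_j)^{-1/2}$. Then
$$\sqrt t\,\Pi(t)\le\frac2s\Pi_2(t),\qquad\Pi_2(t)\sum_{j\ge2}\frac{\lambda_j}{1+t\lambda_j}=-2\Pi_2'(t).$$
The last expression has integral at most $2$. Thus $J\le6\sqrt2\,\delta/s$. ∎

*Proof of Proposition 3.1.* For a function $h$, write
$$\mathcal D_\gamma(h)=\mathbb E\big[h(\langle\gamma,\mu+W\rangle)-h(\langle\gamma,\mu+Z\rangle)\mid\gamma\big].$$
By Lemma A.2, it suffices to bound $\mathbb E|\langle\gamma,v\rangle\mathcal D_\gamma(\psi_r)|$ for unit vectors $v$. Integration by parts gives $|\mathcal D_\gamma(h)|\le\mathrm{TV}(h)\Delta(\gamma)$. Lemma A.3 then gives the bound $C\delta/s$, which proves the claim for $r\le s$.

For $r>s$, split off the smoothed function $\tilde\psi(y)=\frac1{2s}\int_{-s}^s\psi_r(y+u)\,du$. We have
$$\tilde\psi'(y)-\psi_r'(y)=\frac1{2s}\int_0^s\!\!\int_0^u[\psi_r''(y+w)-\psi_r''(y-w)]\,dw\,du.$$
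The bracket has $L^1(dy)$ norm at most $2w\,\mathrm{TV}(\psi_r'')$, so $\mathrm{TV}(\psi_r-\tilde\psi)\le s^2/r^2$. By Lemma A.3, the part $\psi_r-\tilde\psi$ contributes at most $C\delta s/r^2$.

Next, $\tilde\psi''(y)=[\psi_r'(y+s)-\psi_r'(y-s)]/(2s)$ is bounded by $r^{-2}$ and is $(sr^2)^{-1}$-Lipschitz. The remainder of the second-order Taylor expansion of $\tilde\psi$, for an increment $u$, is therefore at most $r^{-2}\min\{u^2,|u|^3/s\}$. Following Lindeberg, replace the variables $\langle\gamma,Y_i\rangle$ one at a time by independent $\mathcal N(0,Q/B)$ variables. The first two moments match, so
$$r^2|\mathcal D_\gamma(\tilde\psi)|\le\int_{\|y\|>\delta}\langle\gamma,y\rangle^2d\nu+\frac1s\int_{\|y\|\le\delta}|\langle\gamma,y\rangle|^3d\nu+\frac{2Q^{3/2}}{s\sqrt B}.$$
Multiply by $|\langle\gamma,v\rangle|$ and take expectations. Minkowski's inequality gives $\mathbb EQ^3\le15s^6$. By Cauchy–Schwarz, the three terms are at most $C\min\{\delta^2,s^2\}$, $C\delta s$ and $Cs^2/\sqrt B$. Condition (3) implies $s^2\le(B+1)\delta^2$, so each is at most $C\delta s$. The total is at most $C\delta s/r^2$, as required. ∎

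**Lemma A.4** (Lower bound on the first-order term). *There is an absolute constant $C_0$ with the following property. In the setting of Proposition 3.1, with $s=0$ also allowed, suppose $\mu\ne0$ and $(r+s)\|\mu\|\ge C_0\delta s$. Then*
$$\langle\mu,\mathbb E\phi_r(\mu+W)\rangle\ge\frac{\|\mu\|^2}{192(r+\|\mu\|+s)}.$$

*Proof.* If $\|\mu\|\ge2s$, Lemma A.1 bounds the left side below by
$$\frac{\|\mu\|^2-s\|\mu\|}{r+\|\mu\|}\ge\frac{\|\mu\|^2}{2(r+\|\mu\|)}.$$

Suppose $\|\mu\|<2s$. Put $a=\langle\gamma,\mu\rangle$ and $H=rV+\sqrt Q\,N$. By Lemma A.2 and the symmetry of $H$,
$$\langle\mu,\mathbb E\phi_r(\mu+Z)\rangle=\sqrt{\pi/2}\;\mathbb E\big[|a|\,\mathbb P(|H|\le|a|\mid\gamma)\big].$$
Given $\gamma$ and $N'$, the density of $H$ is even and log-concave. Hence $t\mapsto\mathbb P(|H|\le t\mid\gamma)$ is concave on $[0,\infty)$.

The event $\{|a|\ge\|\mu\|/2,\ Q\le4s^2\}$ has probability at least $0.6-0.25>1/3$. Both $\mathbb P(|V|>4)=\mathbb Ee^{-4|N'|}$ and $\mathbb P(|N|>2)$ are at most $1/4$. So on this event $\mathbb P(|H|\le4(r+s)\mid\gamma)\ge1/2$, and concavity gives
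$$\mathbb P(|H|\le\|\mu\|/2\mid\gamma)\ge\frac{\|\mu\|}{16(r+s)}.$$
Combining these bounds with Proposition 3.1,
$$\langle\mu,\mathbb E\phi_r(\mu+W)\rangle\ge\frac{\|\mu\|^2}{96(r+s)}-\frac{C\|\mu\|\delta s}{(r+s)^2}.$$
Take $C_0=192C$. ∎

*Proof of Corollary 3.8.* Let $W=\bar X-\mathbb EX$ and $\delta=\tau B^{1/p-1}$. The convex function $\Phi(y)=\mathbb E\|y+W\|$ has the subgradient $\mathbb E\phi_0(y+W)$ at $y$. For $\|y\|=C_0\delta$, Lemma A.4 therefore gives $\Phi(ty)>\Phi(y)$ for all $t>1$. So every minimizer of $\Phi$ has norm at most $C_0\delta$. For optimality, the batch average in Lemma A.6(a) below has mean $0$ and median $-\delta/4$. ∎

Both lower bounds use a standard supermartingale argument.

**Lemma A.5** (Escape). *Suppose a unit vector $w$ and a number $\kappa_0>0$ satisfy $\mathbb E_k\langle w,\phi_r(\bar g_k)\rangle\le-\kappa_0$ at every point. For $\bar\eta$-admissible learning rates, $\langle w,x_k\rangle\to\infty$ almost surely. Moreover, for $h>0$,*
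$$\mathbb P(\exists k:\langle w,x_k-x_0\rangle\le-h)\le e^{-2\kappa_0h/\bar\eta}.$$

*Proof.* Put $y_k=\langle w,x_k\rangle$. Since $|\langle w,\phi_r\rangle|\le1$, Hoeffding's lemma gives, for $\lambda>0$,
$$\mathbb E_ke^{\lambda\eta_k\langle w,\phi_r(\bar g_k)\rangle}\le e^{-\lambda\eta_k\kappa_0+\lambda^2\eta_k^2/2}.\tag{9}$$
For $\lambda=2\kappa_0/\bar\eta$, the process $e^{-\lambda y_k}$ is a nonnegative supermartingale. The maximal inequality gives the probability bound.

For $\lambda=\kappa_0/\bar\eta$, the process $\exp(-\lambda y_k+\frac12\lambda\kappa_0\sum_{j<k}\eta_j)$ is a nonnegative supermartingale, so it is almost surely bounded. Since $\sum_j\eta_j=\infty$, this forces $y_k\to\infty$. ∎

### A.1 Toy Examples

Like the toy example of [2], the next lemma reverses the expected step with skewed two-point noise. Here the skewness must survive averaging over the batch.

**Lemma A.6.** *Let $\delta=\tau B^{1/p-1}$ and $\epsilon>0$. In each of the following cases there is a centered real noise variable, of $L^p$ norm at most $\tau$, whose batch average $W$ satisfies $\mathbb E\phi_r(\epsilon+W)<0$.*

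*(a) $\epsilon\le\delta^2/(32(r+\delta))$. If $r=0$, the expectation is at most $-1/2$.*

*(b) $p=\infty$ and $\epsilon\le c\beta_\infty(\tau)$.*

*Proof.* In both cases the noise is $B\delta(\mathrm{Bernoulli}(q)-q)$. Thus $W=\delta U$, where $U=\mathrm{Binomial}(B,q)-Bq$.

**(a)** Take $q=1/(4B)$. The $L^p$ norm of the noise is at most $B\delta q^{1/p}\le\tau$. With probability $P_0=(1-q)^B\ge3/4$, we have $\epsilon+W=-y_0$, where $y_0=\delta/4-\epsilon\in[\delta/8,\delta/4]$. Otherwise $\epsilon+W\ge3\delta/4$. Since $\mathbb E(\epsilon+W)_+=\epsilon+P_0y_0$,
$$\mathbb E\phi_r(\epsilon+W)\le\frac{\epsilon+P_0y_0}{r+3\delta/4}-\frac{P_0y_0}{r+\delta/4}\le\frac1{r+3\delta/4}\left(\epsilon-\frac{3\delta^2}{64(r+\delta)}\right)<0.$$
For $r=0$, the expectation equals $1-2P_0\le-1/2$.

**(b)** Now $B\delta=\tau$, so the noise is bounded by $\tau$ for every $q$. Let $q\le1/4$ and $v=Bq(1-q)$. We first show that there are absolute constants $c_1>0$ and $v_0\ge1$ such that
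$$\mathbb E[U|U|]\ge c_1\sqrt v\qquad\text{whenever }v\ge v_0.\tag{10}$$
From $y|y|=\frac4\pi\int_0^\infty(ty-\sin ty)\,t^{-3}dt$ and $\mathbb EU=0$, we get
$$\mathbb E[U|U|]=-\frac4\pi\int_0^\infty\operatorname{Im}\big(\chi(t)^B\big)\,t^{-3}dt,\qquad\chi(t)=(1-q)e^{-iqt}+qe^{i(1-q)t}.$$
For $0<t\le1$, we have $\cos1\le\operatorname{Re}\chi\le1$ and $|\chi|^2=1-2q(1-q)(1-\cos t)$. Also,
$$-\operatorname{Im}\chi=q(1-q)\,t\left[\frac{\sin qt}{qt}-\frac{\sin((1-q)t)}{(1-q)t}\right],$$
where the bracket lies between $t^2/13$ and $t^2/6$. Hence $\chi^B=Ae^{-i\theta}$ with
$$e^{-Cvt^2}\le A\le e^{-cvt^2},\qquad cvt^3\le\theta\le Cvt^3.$$
Use $\sin\theta\ge\theta-\theta^2$ for $t\le1$, and $|\chi|\le1$ for $t>1$. For $v\ge1$, this gives
$$\mathbb E[U|U|]\ge\int_0^1\big(cve^{-Cvt^2}-Cv^2t^3e^{-cvt^2}\big)dt-1\ge c\sqrt v-C,$$
which proves (10).

Put $\hat r=r/\delta$, so that $\beta_\infty(\tau)=\delta\sqrt B/(\sqrt B+\hat r)$. Define $v$ by
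$$\sqrt v=\min\{c_1\hat r/2,\ \sqrt{3B}/4\}.$$
If $v<v_0$, then $\min\{\hat r,\sqrt B\}\le C$. It follows that $\beta_\infty(\tau)\le C\delta^2/(r+\delta)$, and part (a) applies.

Otherwise, choose $q\le1/4$ with $Bq(1-q)=v$, and write
$$\phi_{\hat r}(y)=\frac y{\hat r}-\frac{y|y|}{\hat r^2}+R(y),\qquad R(y)=\frac{y^3}{\hat r^2(\hat r+|y|)}.$$
The function $R$ is odd, and $R''$ is $6\hat r^{-3}$-Lipschitz. Replace the summands of $U$ one at a time by their negatives, which have the same first two moments. Their third absolute moments sum to at most $v$, so Taylor's theorem gives
$$2|\mathbb ER(U)|=|\mathbb ER(U)-\mathbb ER(-U)|\le2v/\hat r^3.$$
Since $\phi_r(\delta y)=\phi_{\hat r}(y)$ and $\phi_{\hat r}$ is $1/\hat r$-Lipschitz,
$$\mathbb E\phi_r(\epsilon+W)\le\frac\epsilon{\delta\hat r}-\frac{c_1\sqrt v}{\hat r^2}+\frac v{\hat r^3}\le\frac1{\hat r}\left(\frac\epsilon\delta-\frac{c_1\sqrt v}{2\hat r}\right).$$
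Finally, $\sqrt v/\hat r$ is at least an absolute constant times $\min\{1,\sqrt B/\hat r\}\ge\beta_\infty(\tau)/\delta$. The right side is therefore negative when the constant in (b) is small enough. ∎

## B Proofs for Smooth Objectives

### B.1 Convergence

*Proof of Theorem 3.2.* Each step has length at most $\eta$, and $L_1\eta\le1$. Integrating Assumption 2.1 along the step gives (5).

Fix $k<T_\epsilon$, and put $m=\|\nabla f(x_k)\|\ge\epsilon$ and $\tau=\tau_0+\tau_1m$. By (4), the batch noise has $s\le\tau/\sqrt B\le(K-1)m$.

**First-order term.** The function $\beta_p$ is increasing, with $\beta_p(2t)\le4\beta_p(t)$ and $\beta_p(t)\le tB^{1/p-1}$. If the constant in the hypotheses is at least $4C_0$, then
$$C_0\beta_p(\tau)\le4C_0\max\{\beta_p(\tau_0),\ \tau_1mB^{1/p-1}\}\le m.$$
By (4), Lemma A.4 applies and gives
$$\mathfrak A\ge\frac1{192}\cdot\frac{m^2}{r+Km}.$$

**Second-order term.** We have $\mathbb E_k\|\bar g_k\|^2\le K^2m^2$ and $\|\phi_r(v)\|\le\min\{1,\|v\|/r\}$, where the minimum is read as $1$ for $r=0$. Hence $\mathbb E_k\|\phi_r(\bar g_k)\|^2\le4K^2m^2/(r+Km)^2$. Since $m+r/K\ge\max\{\rho,m\}$,
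$$\mathfrak B\le2K\,\frac{L_0+L_1m}{m+r/K}\cdot\frac{m^2}{r+Km}\le2K\Big(\frac{L_0}\rho+L_1\Big)\frac{m^2}{r+Km}.$$

**Summation.** Substitute both bounds and the value of $\eta$ into (5). As $m^2/(r+Km)$ increases in $m$,
$$\mathbb E_kf(x_{k+1})-f(x_k)\le-\frac\eta{384}\cdot\frac{m^2}{r+Km}\le-\frac{\eta\epsilon^2}{384K\rho}.$$
Sum over $k<\min\{T_\epsilon,n\}$, take expectations and let $n\to\infty$. This gives
$$\mathbb E[T_\epsilon]\le\frac{384K\rho D_f}{\eta\epsilon^2}\le\frac{CK^2D_f(L_0+L_1\rho)}{\epsilon^2}.$$
The theorem follows from $BK^2\le3(B+\tau_0^2/\epsilon^2+\tau_1^2)$. ∎

### B.2 Divergence

*Proof of Theorem 3.3.* Let $f$ be the Huber function with $f(0)=0$ and
$$f'(x)=\max\{-\epsilon,\min\{L_0x,\epsilon\}\}.$$
Add to its derivative the noise of Lemma A.6, with $\tau=\tau_0$. Part (a) covers $r=0$ and $p=2$, since in those cases $\beta_p(\tau_0)=\delta^2/(r+\delta)$. Part (b) covers $p=\infty$ with $r>0$.

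The scalar map $\phi_r$ is nondecreasing and $f'\le\epsilon$. So at every point,
$$\mathbb E_k\phi_r(\bar g_k)\le\mathbb E\phi_r(\epsilon+W)\le-\kappa_0$$
for some $\kappa_0>0$, and we may take $\kappa_0=1/2$ when $r=0$. The inequality $|f'(x)|<\epsilon$ requires $x<\epsilon/L_0$. Lemma A.5 with $w=1$ and $h=D$ gives both claims, with $\kappa=2\kappa_0$. ∎

## C Proofs for Non-Smooth Convex Objectives

### C.1 Divergence

*Proof of Theorem 3.5.* Set
$$M=4000,\qquad\tau=\frac G{M+3},\qquad s=\frac\tau{\sqrt B},\qquad\omega=\frac s{r+s},\qquad\alpha=\frac{4\epsilon}D.$$
We have $s\omega=\beta_2(\tau)\ge\beta_2(G)/(M+3)^2$. A small enough constant in the hypothesis therefore ensures
$$\alpha\le s\omega/(8M).\tag{11}$$

**The instance.** Write points of the plane as $(y,z)$. For $\xi$ uniform on $\{-1,1\}$, let
$$\ell((y,z),\xi)=\max\{sy,-Msy\}+\alpha|z|+\tau\xi(y+z).$$
Both losses are convex, with Lipschitz constant at most $Ms+\alpha+\sqrt2\tau\le G$. Their mean $f$ is coercive, with minimum $f(0)=0$. Start at $x_0=(0,D)$.

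The oracle returns the subgradient $(u+\tau\xi,\ \alpha\operatorname{sign}z+\tau\xi)$, where $u=s$ if $y\ge0$ and $u=-Ms$ otherwise. Thus
$$\bar g=(u+\zeta,\zeta)+(0,\alpha\operatorname{sign}z),$$
where $\zeta$ is symmetric, $\mathbb E\zeta^2=s^2$ and $\mathbb E\zeta^4\le3s^4$.

**The expected step without the $\alpha$ term.** Let $(m_1(u),m_2(u))=\mathbb E\phi_r((u+\zeta,\zeta))$ and $n_\pm=\|(u\pm\zeta,\pm\zeta)\|$. Then
$$\frac{|u|}{\sqrt2}\le n_\pm\le|u|+\sqrt2|\zeta|,\qquad n_++n_-\ge2|u|,\qquad n_+^2-n_-^2=4u\zeta.$$
By the symmetry of $\zeta$,
$$m_2(u)=\mathbb E\left[\frac\zeta2\Big(\frac1{r+n_+}-\frac1{r+n_-}\Big)\right]=-\mathbb E\frac{2u\zeta^2}{(n_++n_-)(r+n_+)(r+n_-)}.\tag{12}$$

**(i)** Let $u=s$. When $|\zeta|\le3s$, we have $n_\pm\le6s$. The fourth moment bound gives $\mathbb E[\zeta^2\mathbf 1\{|\zeta|\le3s\}]\ge2s^2/3$. So by (12),
$$m_2(s)\le-\frac{s^2}{9(r+6s)^2}\le-\frac{\omega^2}{324}.$$
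Since $\mathbb En_+\le\sqrt3\,s$, Jensen's inequality gives $m_1(s)\le\mathbb E\frac{n_+}{r+n_+}\le2\omega$.

**(ii)** Let $u=-Ms$, and put $\omega'=s/(r+Ms)\in[\omega/M,\omega]$. By (12),
$$m_2(-Ms)\le\frac{s^2}{(r+Ms/\sqrt2)^2}\le2\omega'^2\le2\omega\omega'.$$
Lemma A.1, applied with mean $(-Ms,0)$ and total variance $2s^2$, gives $m_1(-Ms)\le-(M-2)\omega'$.

**A direction of uniform drift.** Let $\tilde w=(\omega/1296,\,1)$. The inner product of $\tilde w$ with $(m_1,m_2)$ is at most $-\omega^2/648$ in case (i). In case (ii) it is at most
$$\Big(2-\frac{M-2}{1296}\Big)\omega\omega'\le-\omega\omega'.$$
Both bounds are at most $-\omega^2/M$.

Now restore the $\alpha$ term. We have $n_+\ge s/\sqrt2$ and $\|\tilde w\|\le\sqrt2$. By (6) and (11), the inner product changes by at most $4\alpha/(r+s)\le\omega^2/(2M)$. Hence Lemma A.5 applies with
$$w=\tilde w/\|\tilde w\|,\qquad\kappa_0=\omega^2/(3M).$$
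It gives $\|x_k\|\to\infty$, and so $f(x_k)\to\infty$.

If $f(y,z)\le\epsilon$, then $|y|,|z|\le\epsilon/\alpha=D/4$, because $\alpha\le s$. Every $\epsilon$-optimal point $x$ therefore satisfies
$$\langle w,x-x_0\rangle\le-\frac D{2\sqrt2}\le-\frac D3.$$
The probability bound follows with $\kappa=2\kappa_0/3$.

**The projected algorithm.** Take the square centered at $0$, of half-side $2D$, with two sides parallel to $w$. Since $\ell(0,\xi)=0$, we have $|\ell|\le3GD$ on it. Under projection, $h_k=\langle w,x_k\rangle$ satisfies
$$h_{k+1}\ge\min\{2D,\ h_k-\eta_k\langle w,\phi_r(\bar g_k)\rangle\}.$$
By (9) with $\lambda=2\kappa_0/\bar\eta$, the process $e^{-\lambda h_k}+(T-k)e^{-2\lambda D}$ is a nonnegative supermartingale for $0\le k\le T$. Since $h_0\le D$, its initial value is at most $(T+1)e^{-\lambda h_0}$. At an $\epsilon$-optimal point its value is at least $e^{-\lambda h_0+\lambda D/3}$. The maximal inequality gives the last claim. ∎

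### C.2 Convergence

*Proof of Theorem 3.6.* Let $S$ be the first $k$ at which $f(x_k)-f(x^*)\le\epsilon$ or $\|x_k-x^*\|>4D$. For $k<S$, the vector $\mu=\mathbb E_k\bar g_k$ is a subgradient of $f$ at $x_k$. Hence $\langle\mu,x_k-x^*\rangle>\epsilon$ and $0<\|\mu\|\le G$.

Apply Lemma A.1 with $s=G/\sqrt B$, for which $s^2/(r+s)=\beta_2(G)$. It gives
$$\langle\mathbb E_k\phi_r(\bar g_k),x_k-x^*\rangle\ge\frac{\epsilon-16D\beta_2(G)}{r+\|\mu\|}\ge\frac\epsilon{2(r+G)}.$$
Since $\|\phi_r(\bar g_k)\|\le G/(r+G)$, the choice of $\eta$ yields
$$\mathbb E_k\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\frac{\epsilon^2}{4G^2}.$$
Optional stopping gives $\mathbb ES\le4G^2D^2/\epsilon^2$ and $\mathbb E\|x_S-x^*\|^2\le D^2$. By Markov's inequality, each of the events $\{S>64G^2D^2/\epsilon^2\}$ and $\{\|x_S-x^*\|>4D\}$ has probability at most $1/16$. Outside them, $x_S$ is the required iterate. ∎
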